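# Mutual Information Sets How Far Reducibility Can Be Certified

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether more data would reduce an uncertainty is a question about sample sizes that have not been observed. We determine how far ahead it can be answered. Let $I$ be the mutual information between the latent task and $m$ observations. For every prior, in classification with a fixed number of classes and in regression with Gaussian noise, the joint law of the target and $O(\sqrt{m(1+I)})$ observations determines the joint law of the target and all $m$ observations to any fixed accuracy. No dimension, smoothness or model class is assumed, the $m$ observations may be acquired adaptively, and the threshold is optimal. Given $T$ classification tasks with $n$ labels each, we construct a confidence interval for the reducible uncertainty that is valid under every prior. It is short once $n\min\{n,\log T\}$ exceeds $mI$ by a polylogarithmic factor, and no procedure succeeds below a constant multiple of $mI$. With unrestricted label spaces the phenomenon disappears.

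## 1 Introduction

Epistemic uncertainty is usually defined as the uncertainty that more data removes (Kendall and Gal, 2017), and usually measured by a mutual information. Young (2026) shows that the two come apart: a query can carry a full bit of mutual information that no amount of deployment data touches. A practitioner therefore needs to know which kind is present. Young's test can refute irreducibility when the prior is known, but cannot confirm it, because a flat learning curve may fall later. He leaves open whether any black-box evidence of irreducibility can be obtained.

The difficulty is real. Let the target be the parity of $d$ independent fair labels. Its uncertainty stays at exactly one bit until all $d$ have been seen, and then vanishes. But the learner pays for this surprise by absorbing $d$ bits about the task along the way.

We prove that such a payment is always due. A curve that is flat for $n$ observations cannot fall substantially by observation $m$ unless the learner absorbs on the order of $n^2/m$ nats. The amount absorbed is the sum of the epistemic terms at the sampled points. So the mutual-information measure controls how far ahead reducibility can be checked.

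**Contributions.**

1. **A horizon theorem for every prior** (Section 4). Let $\delta_k$ be the epistemic term at the $k$-th acquired point. Passive contexts of length of order $\sum_{k\le m}\sqrt{\delta_k+1/m}$ determine the outcome of an acquisition plan with budget $m$ (Theorem 1). Every classification problem has a superlinear horizon.
2. **Converses** (Section 5). The threshold is optimal up to constants (Theorem 2). With large label sets, a task of entropy $O(\log n)$ can have a curve that is exactly flat until $n$ and collapses by $200n$ (Theorem 3).
3. **A black-box certificate** (Section 6). We give a test that needs no knowledge of the prior and works in the optimal range up to logarithmic factors (Theorem 4). This answers Young's question for classification with repeated tasks.

We do not claim the square-root phenomenon for a single coin or for noiseless labels, where it follows from the work discussed next. What is new is the law for arbitrary priors and noisy labels, with mutual information as its only complexity parameter.

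## 2 Related Work

**Reducibility and its estimation.** Bickford Smith et al. (2025) argue for measuring reducibility at a finite data budget, as we do. Johnson et al. (2024) and Ahdritz et al. (2024) use repeated labels to separate aleatoric from epistemic uncertainty at one input. That does not reveal whether data elsewhere would reduce the epistemic part. Wang and Xu (2027) find the stability exponent for extrapolating ridge bias curves.

**Extrapolating in sample size.** A population of coins can be learned to Wasserstein error $\max\{1/n,1/\sqrt{n\log T}\}$ from $T$ coins with $n$ flips each (Tian et al., 2017; Vinayak et al., 2019). This corresponds to our law for one covariate. Bogdanov et al. (2019) and Williamson (2026) prove related bounds for symmetric bit strings. Unseen-species estimation (Orlitsky et al., 2016) and sample amplification (Axelrod et al., 2020) treat other specific models. For noiseless binary labels, lossy population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017), run at accuracy $e^{-O(I)}$, uses $\exp O(mI/n)$ tasks. We borrow the use of bounded analytic functions from that literature.

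**Guessing and polynomial degree.** A decision tree of depth $m$ whose answers can be guessed with $G$ mistakes has quantum query complexity $O(\sqrt{mG})$ (Lin and Lin, 2016; see also Kothari, 2014). Its approximate degree obeys the same bound (Beals et al., 2001). This is the closest precedent for Theorem 1. With noisy labels it gives nothing, since $G$ and the entropy of the labels are of order $m$ even when $I$ is bounded. Our Lemma 3 charges for divergence instead of mistakes. Its form was suggested by the transducers of Belovs et al. (2024).

**Certificates from moments.** One-sided polynomial approximation is due to Bazzi (2009). Gollakota et al. (2023) use it to test distributional assumptions, and Section 6 follows that pattern.

## 3 Setup

### 3.1 Predictive problems and acquisition plans

**Definition 1 (Predictive problem).** A problem $\Pi$ consists of a prior on a latent $J$, a covariate law $\rho$ on a standard Borel space, measurable label laws $p_J(\cdot\mid x)$, and a target $Y_\star$ with $K_\star<\infty$ values. The law $\rho$ does not depend on $J$. Given $J$ and the covariates, all labels and the target are independent. We consider two label models.

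- **(C)** Labels take $K\ge2$ values and $p_J$ is arbitrary.
- **(G)** $p_J(\cdot\mid x)=\mathcal N(f_J(x),\sigma^2)$, with $\sigma>0$ fixed and $f_J$ arbitrary. Here we set $K=1$.

Let $D_n$ consist of $n$ observations with i.i.d. covariates from $\rho$. The epistemic term is $\mathrm{EU}(n)=I(J;Y_\star\mid D_n)$. By conditional independence, the part of it that $m$ observations remove is

$$\mathrm{EU}(0)-\mathrm{EU}(m)=I(Y_\star;D_m).$$

Two problems with the same $\rho$ and label model *agree to order $n$* if they give $(Y_\star,D_n)$ the same law. No number of tasks with such contexts can tell them apart.

**Definition 2 (In-support plan).** An in-support plan with budget $m$ produces $Z_k=(X_k,Y_k)$ for $k\le m$. It draws $X_k$ from a law that depends on $Z_{<k}$ and is absolutely continuous with respect to $\rho$. Put

$$\delta_k=I(J;Y_k\mid X_k,Z_{<k}),\qquad N=\sum_{k=1}^m\sqrt{\delta_k+1/m}.$$

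Examples are i.i.d. sampling and adaptive selection from a fresh pool of draws from $\rho$. The chain rule and Cauchy–Schwarz give

$$\sqrt m\le N\le\sqrt{m\,\bigl(1+I(J;Z_{1:m})\bigr)}.\tag{1}$$

We write $\|\cdot\|$ for the $L^1$ norm and $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For probability laws, $\|p-q\|\le2d_H$ and $d_H^2\le\mathrm{KL}$. Logarithms are natural, and $c,C$ denote positive absolute constants unless stated otherwise.

If two laws of $(Y_\star,Z)$ are within total variation $\theta\le\frac12$, their values of $H(Y_\star\mid Z)$ differ by at most

$$\omega(\theta):=\theta\log(K_\star/\theta)+2\theta.\tag{2}$$

To see this, mix either Bayes predictor with the uniform law at weight $\theta$. Its log loss rises by at most $2\theta$ and becomes bounded by $\log(K_\star/\theta)$.

### 3.2 Construction

**Definition 3 (Hidden-parity pair).** Fix integers $d,\ell,k_0$ and vectors $g_0,\dots,g_d\in\mathbb F_2^{k_0}$ with $g_0\ne0$. Put $L=4\ell$, and let

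$$\nu(\varphi)\propto\left(\frac{\sin(\ell\varphi/2)}{\sin(\varphi/2)}\right)^4$$

be the Jackson density on $[-\pi,\pi)$. Draw $u\in\mathbb F_2^{k_0}$ uniformly and set $b_i=(-1)^{\langle g_i,u\rangle}$. Given $u$, draw $\varphi_1,\dots,\varphi_d$ independently with densities $\nu(\varphi)(1+b_i\cos L\varphi)$.

The law $\rho$ is uniform on $\{1,\dots,d\}$, and a label at $i$ is a sign with mean $\sin\varphi_i$. In $\Pi_1$ the target is $b_0$. In $\Pi_0$ it is an independent fair sign. In both, $J=(u,\varphi,Y_\star)$.

The density $\nu$ is a trigonometric polynomial of degree less than $L/2$, and $\int\varphi^2\nu\le C/\ell^2$. Hence the densities above integrate to one, and $\mathbb E[\cos L\varphi_i\mid u]=b_i/2$.

Each sign $b_i$ is stored at a frequency that a few labels cannot resolve. The target is shared among many signs by a linear code, as in Massey (1993).

## 4 Short Contexts Determine Long Ones

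**Theorem 1 (Horizon).** *In model (C) or (G), let $\Pi$ and $\Pi'$ agree to order $n$. Fix an in-support plan with budget $m$, and compute $N$ under $\Pi$. If $n\ge3N$, the two laws of $(Y_\star,Z_{1:m})$ are within total variation*

$$\theta=C\sqrt{K\,\frac Nn\log\frac nN}.$$

Nothing is assumed about the information content of $\Pi'$. The bound does not involve $K_\star$, so it extends to real targets by quantization.

We use two preliminary facts, proved in Appendix A. The second is a form of Jayram's (2009) inequality.

**Lemma 1 (Moments).** *Let $\Pi,\Pi'$ agree to order $n$. In model (C), there is a set of full $\rho$-measure on which they have the same moments $\mathbb E[\mathbf 1\{Y_\star=y_\star\}\prod_{i\le j}p_J(y_i\mid x_i)]$ for all $j\le n$, with repeated $x_i$ allowed. In model (G), they give $(Y_\star,f_J(x_1),\dots,f_J(x_n))$ the same law for $\rho^n$-almost every $x$.*

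**Lemma 2 (Chain rule).** *If laws $P,R$ of a finite sequence have conditional laws $P_k,R_k$, then $d_H^2(P,R)\le17\sum_k\mathbb E_P\,d_H^2(P_k,R_k)$.*

The main step places each label law near an analytic family of norm at most one. Powers of the parameter $\lambda$ count how many labels are needed to evaluate a term.

**Lemma 3 (One step).** *Fix a probability density $q$ on labels, and numbers $0<\varepsilon\le a$ with $\varepsilon<1$. To each label law $p$ one can assign a sub-probability density $r$ and complex densities $F_\lambda$, analytic for $|\lambda|<1$ and continuous for $|\lambda|\le1$, with the following properties.*

1. *$\|F_\lambda\|\le1$ for $|\lambda|\le1$, and $\|F_{1-\varepsilon}-r\|\le24Ka\varepsilon$.*
2. *In model (C), the coefficient of $\lambda^j$ in $F_\lambda(y)$ is a polynomial of degree at most $j$ in $p(y)$, determined by $q,a,y$. In model (G), $F_0$ does not depend on $p$.*
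3. *$d_H^2(p,r)\le1-\int r\le2(\varepsilon/a)\,\mathrm{KL}(p\|q)$.*

*Proof.* Let $M=2pq/(p+q)$ in model (C), with $0/0=0$. Let $M=\sqrt{pq}$ in model (G). In both cases $M^2\le pq$, and

$$0\le V:=2-2\textstyle\int M\le2d_H^2(p,q)\le2\,\mathrm{KL}(p\|q).$$

For complex $w$, define

$$R_w=(1-w)^2q+2w(1-w)M+w^2p.$$

For each $y$, choose $\mathbf u,\mathbf v\in\mathbb R^2$ with $|\mathbf u|^2=q(y)$, $|\mathbf v|^2=p(y)$ and $\mathbf u\cdot\mathbf v=M(y)$. Then $R_w(y)=\mathbf z^\top\mathbf z$ for $\mathbf z=(1-w)\mathbf u+w\mathbf v$. Integrating $|\mathbf z^\top\mathbf z|\le|\mathbf z|^2$ gives

$$\|R_w\|\le1-V(\operatorname{Re}w-|w|^2).\tag{3}$$

Now set

$$w=w(\lambda)=\frac{a(1+\lambda)}{a(1+\lambda)+1-\lambda}.$$

On the unit disc, $1/w=1+\frac{1-\lambda}{a(1+\lambda)}$ has real part at least one. So on the closed disc,

$$|w|^2\le\operatorname{Re}w,\qquad |w|,\ |1-w|\le1,\qquad |w|\,|1-\lambda|\le2a.$$

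In particular $\|R_w\|\le1$.

*Property 3.* Let $r=R_{w(1-\varepsilon)}$ and $\eta=1-w(1-\varepsilon)$. Then $0\le\eta\le\min\{\frac12,\varepsilon/a\}$ and $1-\int r=V\eta(1-\eta)$. Also $\sqrt{rp}\ge\mathbf z\cdot\mathbf v=\eta M+(1-\eta)p$. It follows that $d_H^2(p,r)\le V\eta^2\le V\eta(1-\eta)$, which proves property 3.

*Property 2.* Consider model (C), and let $\mathsf T_\ell$ be the Chebyshev polynomials. For $s>1$ and $|t|\le1$,

$$\frac1{s-t}=\frac1{\sqrt{s^2-1}}\Bigl(1+2\sum_{\ell\ge1}\bigl(s-\sqrt{s^2-1}\bigr)^\ell\,\mathsf T_\ell(t)\Bigr).$$

Since $M=2q-2q^2/(p+q)$, taking $s=1+2q$ gives

$$M=b_0-\sum_{\ell\ge1}b_\ell\mathsf T_\ell(1-2p),$$

with $b_\ell\ge0$ depending only on $q(y)$. Differentiating at $p=0$ and using $\mathsf T_\ell'(1)=\ell^2$ gives $\sum_\ell\ell^2b_\ell=1$. If $q(y)=0$, take all $b_\ell=0$. Since $p=(1-\mathsf T_1(1-2p))/2$, we obtain

$$R_w(y)=\sum_{\ell\ge0}A_{y,\ell}(\lambda)\,\mathsf T_\ell(1-2p(y)),$$

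where the $A_{y,\ell}$ do not depend on $p$. For $\ell\ge1$ they satisfy $\sum_y|A_{y,\ell}|\le|w|\beta_\ell$, where $\beta_\ell=\sum_y(2b_\ell+\frac12\mathbf 1\{\ell=1\})$. Note that $\sum_\ell\ell^2\beta_\ell\le3K$. Define

$$E_\lambda(y)=\sum_{\ell\ge1}(1-\lambda^\ell)^3A_{y,\ell}(\lambda)\,\mathsf T_\ell(1-2p(y)).$$

In model (G), use instead $E_\lambda=(1-\lambda)^3\bigl(2w(1-w)M+w^2p\bigr)$, with $\beta_1=3$ and all other $\beta_\ell=0$. In both models put

$$g(\lambda)=4a\sum_{\ell\ge1}\ell\beta_\ell(1-\lambda^\ell),\qquad F_\lambda=e^{-g(\lambda)}(R_w-E_\lambda).$$

The function $g$ does not depend on $p$, and $1-(1-\lambda^\ell)^3$ is divisible by $\lambda^\ell$. This proves property 2.

*Property 1.* On the closed disc, $|1-\lambda^\ell|\le\ell|1-\lambda|$ and $|1-\lambda^\ell|^2\le2\operatorname{Re}(1-\lambda^\ell)$. Hence

$$\|E_\lambda\|\le|w|\sum_\ell\beta_\ell|1-\lambda^\ell|^3\le\operatorname{Re}g(\lambda).$$

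Therefore $\|F_\lambda\|\le e^{-\operatorname{Re}g}(1+\operatorname{Re}g)\le1$. Finally, $\|F_{1-\varepsilon}-r\|\le2g(1-\varepsilon)\le24Ka\varepsilon$. ∎

*Proof of Theorem 1.* Put $a_k=\sqrt{\delta_k+1/m}$, $\varepsilon=n^{-1}\log(n/N)$ and $\lambda_0=1-\varepsilon$. By (1), $\varepsilon\le1/(eN)\le a_k$.

Let $q_k$ be the Bayes predictive of $Y_k$ under $\Pi$, defined arbitrarily on null histories. At step $k$, apply Lemma 3 with $q=q_k$, $a=a_k$ and $p=p_J(\cdot\mid X_k)$. We use the same $q_k$ and $a_k$ for the latents of both problems.

Compose the plan's covariate laws with the one-step densities $p$, $r$ and $F_\lambda$. This gives three measures on histories, written $P^J$, $R^J$ and $F^J_\lambda$. The first is the true law given $J$. Property 1 and telescoping give

$$\|F^J_\lambda\|\le1,\qquad\|F^J_{\lambda_0}-R^J\|\le24K\varepsilon N.$$

*Truncation.* Write $F^J_\lambda=\sum_j\lambda^jF^J_{[j]}$. Using the multipliers of Babenko (1958), define

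$$G^J=\sum_{j<n}\bigl(\lambda_0^j-\lambda_0^{2n-j}\bigr)F^J_{[j]}.$$

Let $\mathcal P(t)=\sum_{j\in\mathbb Z}\lambda_0^{|j|}e^{ijt}$ be the Poisson kernel, which is nonnegative with mean one. Then

$$F^J_{\lambda_0}-G^J=\lambda_0^n\sum_j\lambda_0^{|j-n|}F^J_{[j]}=\lambda_0^n\int_0^{2\pi}F^J_{e^{it}}\,e^{-int}\,\mathcal P(t)\,\frac{dt}{2\pi}.$$

This has norm at most $\lambda_0^n\le N/n\le\varepsilon N$. So for every latent value,

$$\|G^J-R^J\|\le\tau:=25K\varepsilon N.$$

*Transfer.* Fix a history. In model (C), the density of $G^J$ there is a polynomial of degree less than $n$ in the numbers $p_J(y_k\mid x_k)$. In model (G), it is a finite sum of bounded terms, each depending on fewer than $n$ of the values $f_J(x_k)$.

The plan is in-support, so Lemma 1 applies to almost every history. Thus $\mathbb E[\mathbf 1\{Y_\star=y_\star\}G^J]$ is the same under both problems. Let $R$ and $R'$ be the measures $\mathbb E[\mathbf 1\{Y_\star=y_\star\}R^J(dz)]$ under $\Pi$ and $\Pi'$. We conclude that

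$$\|R-R'\|\le2\tau.\tag{4}$$

*Return to the true laws.* Complete $R^J$ to a probability law $\bar R^J$ by sending the missing mass at each step to an absorbing state. By property 3, the one-step squared Hellinger distance from $P^J$ is at most twice the one-step absorption probability. After absorption we give both processes the same transitions. Let $\kappa=1-\|R\|$ and $\kappa'=1-\|R'\|$ be the total absorption probabilities.

Under $\Pi$, apply Lemma 2 with expectations under $P^J$. The mean of $\mathrm{KL}(p_J(\cdot\mid X_k)\|q_k)$ is $\delta_k$, so

$$\kappa\le\mathbb E_\Pi\,d_H^2(P^J,\bar R^J)\le68\,\varepsilon\sum_k\delta_k/a_k\le68\,\varepsilon N.$$

Under $\Pi'$, apply Lemma 2 with expectations under $\bar R^J$. The expected one-step absorption probabilities then sum to $\kappa'$. With (4), this gives

$$\mathbb E_{\Pi'}\,d_H^2(P^J,\bar R^J)\le34\kappa'\le34(\kappa+2\tau).$$

The true laws of $(Y_\star,Z_{1:m})$ are therefore within $C\sqrt{K\varepsilon N}$ of $R$ and $R'$ respectively. Combining this with (4) proves the claim when $K\varepsilon N\le1$. Otherwise the claim is trivial. ∎

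**Corollary 1 (Flat curves stay flat).** *Suppose $\mathrm{EU}(n)=EU(0)$. Every in-support plan for which $n\ge3N$ and $\theta\le\frac12$ reduces the epistemic term by at most $\omega(\theta)$.*

*Proof.* The hypothesis says that $Y_\star$ and $D_n$ are independent. Let $\Pi'$ generate the target from an independent copy of $J$. It agrees with $\Pi$ to order $n$, and no plan learns anything about its target. Apply Theorem 1 and (2). ∎

**Corollary 2 (Every horizon is superlinear).** *For every problem in model (C), i.i.d. sampling has $N=o(m)$. So there are budgets $m(n)$ with $m(n)/n\to\infty$ at which order $n$ determines the law of $(Y_\star,D_{m(n)})$ with vanishing error.*

*Proof.* For a fresh observation $(X,Y)$, we have $\delta_k=H(Y\mid X,D_{k-1})-H(Y\mid X,J)$. The infinite sample determines $p_J(\cdot\mid x)$ for $\rho$-almost every $x$. Martingale convergence gives $\delta_k\to0$, and hence $N/m\to0$. ∎

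**Remark 1 (Rates).** At fixed $K$ and accuracy, Theorem 1 reaches the following budgets. The second row uses (1) and the Sauer–Shelah lemma.

| Problem | Order of budget determined by contexts of length $n$ |
|---|---|
| Prior on $M\ge2$ tasks | $n^2/\log M$ |
| Noiseless labels, VC dimension $d$ | $n^2/(d\log n)$ |
| $\delta_k\le d/k$, with $d\ge1$ | $n^2/d$ |
| $\delta_k\le k^{-\gamma}$, with $0<\gamma\le1$ | $n^{2/(2-\gamma)}$ |

## 5 The Horizon Cannot Be Extended

**Theorem 2 (Converse).** *Whenever $C\le I\le cm$, there is a hidden-parity pair with the following properties.*

1. *Under i.i.d. sampling, both problems have $\delta_k\le I/m$ for all $k$. In particular $I(J;D_m)\le I$.*
2. *Under $\Pi_0$, $\mathrm{EU}(k)=\log2$ for all $k$. Under $\Pi_1$, $\mathrm{EU}(0)=\log2$ and $\mathrm{EU}(m)\le\frac1{10}$.*
3. *Let a strategy see $Y_\star$ and $n$ adaptively chosen in-support labels of one task. Its two transcript laws are identical if $n\le c\sqrt{mI}$. They are within total variation $e^{-cmI/n}$ if $n\le cm$.*

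*Proof.* Take $d=\lfloor c_2I\rfloor$, $\ell=\lfloor c_1\sqrt{m/d}\rfloor$ and $k_0=\lfloor d/200\rfloor$. Here $c_1$ is small, and $c_2$ is small in terms of $c_1$. The range of $I$ lets us assume that $d$ and $\ell$ exceed any fixed constant.

For random $g_1,\dots,g_d$, a fixed $u\ne0$ has fewer than $d/4$ nonzero products $\langle g_i,u\rangle$ with probability at most $e^{-d/8}$. By a union bound, we can fix these vectors so that distinct $u$ give sign vectors differing in at least $d/4$ places. For a small absolute $\gamma>0$, we have $\sum_{j\le\gamma d}\binom dj<2^{k_0}$. So we can choose $g_0$ that is not a sum of $\gamma d$ or fewer of them.

*Property 1.* Comparing the Bayes predictor with a fair coin gives $\delta_k\le\max_i\mathbb E\sin^2\varphi_i\le C/\ell^2\le I/m$.

*Property 2.* Only the bound on $\mathrm{EU}(m)$ under $\Pi_1$ needs proof. Use a Poisson$(m/2)$ number of observations, which exceeds $m$ with probability at most $e^{-cm}$. Let $\bar Y_i$ be the mean label at $i$, or zero if there is none. Put $s_i=\cos(L\arcsin\bar Y_i)$. These variables are independent given $u$.

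Conditionally on the latent, $\mathbb E|\bar Y_i-\sin\varphi_i|\le2\sqrt{d/m}$. When $|\varphi_i|\le\pi/4$, we have $|\arcsin\bar Y_i-\varphi_i|\le C|\bar Y_i-\sin\varphi_i|$. Therefore

$$\mathbb E\bigl[\,|s_i-\cos L\varphi_i|\bigm|u\bigr]\le C\ell\sqrt{d/m}+C/\ell^2\le\tfrac14,$$

and $\mathbb E[b_is_i\mid u]\ge\frac14$. Decode $u$ by maximizing $\sum_{i\ge1}b_is_i$. Hoeffding's inequality bounds the error probability by $2^{k_0}e^{-d/128}\le e^{-d/250}$. Fano's inequality gives $\mathrm{EU}(m)\le\frac1{10}$.

*Property 3.* Let $A_y(\varphi)$ be the probability that the strategy accepts, given $\varphi$ and $Y_\star=y$. It is a trigonometric polynomial. For complex $\zeta$,

$$\tfrac12|1+\sin\zeta|+\tfrac12|1-\sin\zeta|=\cosh(\operatorname{Im}\zeta).$$

Induction over the queries gives $|A_y(\varphi)|\le\cosh^n\eta$ whenever all $|\operatorname{Im}\varphi_i|\le\eta$.

The two acceptance probabilities differ by $\frac12\sum_{y=\pm1}y\,\mathbb E[b_0A_y(\varphi)]$. Averaging over $u$,

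$$\mathbb E[b_0A_y]=\sum_{S:\ \sum_{i\in S}g_i=g_0}\int A_y(\varphi)\prod_{i\in S}\cos L\varphi_i\prod_{i=1}^d\nu(\varphi_i)\,d\varphi,$$

where $S\subseteq\{1,\dots,d\}$. Every such $S$ has more than $\gamma d$ elements.

Write each cosine as the average of $e^{\pm iL\varphi_i}$, and shift that variable's contour by $\pm i\eta$. The exponential contributes $e^{-L\eta}$. Since $\nu$ has degree less than $L/2$, monotonicity of the circular means of a polynomial gives $\int|\nu(\varphi\pm i\eta)|\,d\varphi\le e^{L\eta/2}$. The difference in acceptance probabilities is thus at most

$$2^d\cosh^n(\eta)\,e^{-\gamma dL\eta/2}.$$

Now $dL\ge c\sqrt{mI}$. If $n<\gamma dL/2$, letting $\eta\to\infty$ gives zero. In general, use $\cosh\eta\le e^{\eta^2/2}$ and take $\eta=\gamma dL/(2n)$. The bound becomes $2^d\exp(-(\gamma dL)^2/(8n))$, and the factor $2^d$ is absorbed when $n\le cm$. ∎

**Remark 2 (Sharpness for a given curve).** Let $\bar\delta_k$ be nonincreasing with $k\bar\delta_k$ nondecreasing, and suppose $I=m\bar\delta_m$ lies in the stated range. Every problem with $\delta_k\le\bar\delta_k$ for $k\le m$ has $N\le3\sqrt{mI}$. Theorem 2 supplies two such problems that agree to order $c\sqrt{mI}$ and separate at $m$. So Theorem 1 is sharp for each such curve, including the power laws in Remark 1.

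The dependence on the label set cannot be dropped.

**Theorem 3 (Large label sets).** *For every large $n$, there is a problem with one covariate, finitely many labels and $H(J)\le C\log n$, such that*

$$\mathrm{EU}(0)=\mathrm{EU}(n)=\log2,\qquad\mathrm{EU}(200n)\le1/n.$$

The proof is in Appendix B. At budget $200n$, this problem has $N=O(\sqrt{n\log n})$, far below $n$. Reading its labels as covariates shows that the independence of $\rho$ from $J$ is also necessary.

## 6 A Certification Test

We now replace exact knowledge of the order-$n$ law by finitely many tasks. An *$(n,T)$-procedure* can draw unlabeled covariates from $\rho$ and has access to $T$ independent tasks. For each task, it sees $Y_\star$ and requests at most $n$ labels at covariates it has drawn, with repeats allowed. It knows nothing about the prior or the label laws.

**Theorem 4 (Black-box certificate).** *Consider model (C), and fix $\theta,\alpha\in(0,1)$. There are an absolute constant $c_0$ and a constant $C=C(K,K_\star,\theta,\alpha)$ with the following property. Let $m\ge2$, $n\le m$, $I\ge1$ and*

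$$n\min\{n,\log T\}\ge C\,mI\log^{c_0}m.$$

*Then an $(n,T)$-procedure outputs an interval such that:*

1. *for every problem, it contains $\mathrm{EU}(0)-\mathrm{EU}(m)$ with probability at least $1-\alpha$;*
2. *if $I(J;D_m)\le I$, its length is at most $\theta$ with probability at least $1-\alpha$.*

Underestimating $I$ can make the interval long, but cannot make it invalid.

Fix covariates $x_{1:m}$, and write $p_k=p_J(\cdot\mid x_k)$ and $P(y)=\prod_kp_k(y_k)$. For a sequence $q$ of label laws, let $v(p,q)=\sum_kd_H^2(p_k,q_k)$. Put $\bar m=Km$. Call $q$ a *grid sequence* if all its entries are positive multiples of $\bar m^{-4}$. The notation $\tilde O$ hides absolute powers of $\log\bar m$.

**Lemma 4 (Estimating a minorant).** *Let $A\ge1$ and $\sqrt{\bar mA}\le n_0\le\bar m$. There is a random list of $\tilde O(n_0)$ label requests, and a statistic $W_{y,q}$ of the requests and answers for each string $y$ and grid sequence $q$, with $|W_{y,q}|\le\exp\tilde O(\bar mA/n_0)$. There are also numbers $\chi(p,q)\in[0,1]$, with $\chi\ge1-e^{-A}$ whenever $v(p,q)\le A$, such that the following holds.*

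*Let a sequential predictor issue the grid sequence $q(y)$ along $y$, and let $Q(y)$ be the probability it assigns to $y$. Then, for every $p$,*

$$\sum_y\bigl|Q(y)\,\mathbb E_pW_{y,q(y)}-\chi(p,q(y))\,P(y)\bigr|\le e^{-A}.\tag{5}$$

The proof is in Appendix C. The same requests serve all $y$ and $q$, so the procedure never has to find a good predictor.

*Proof of Theorem 4.* Take $\vartheta$ small in terms of $\theta$ and $K_\star$. Put $A=(2I/\vartheta+1)/\vartheta$, so that $e^{-A}\le\vartheta$. Let $n_0$ be $n$ divided by the factor hidden in Lemma 4. The hypothesis ensures $n_0\ge\sqrt{\bar mA}$.

*Procedure.* Draw a large constant number of designs $x_{1:m}\sim\rho^m$, and divide the tasks among them. For each design, estimate all the means $\mathbb E[\mathbf 1\{Y_\star=y_\star\}W_{y,q}]$ by averaging. There are at most $K_\star K^m\bar m^{4\bar m}$ of them. By Hoeffding's inequality and the hypothesis on $T$, all estimates are within $\vartheta/K_\star$ with probability at least $1-\alpha/3$.

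For each design, consider all problems whose means are within $\vartheta/K_\star$ of the estimates. Record the infimum and supremum of $I(Y_\star;Y_{1:m}\mid X_{1:m}=x_{1:m})$ over them, using zero if there are none. Average these endpoints over the designs, and widen the interval by $\vartheta$ on each side.

*Coverage.* When the estimates are accurate, the true problem belongs to every candidate set. Its values at the designs are i.i.d., lie in $[0,\log K_\star]$, and have mean $I(Y_\star;D_m)$. Their average is within $\vartheta$ of that mean with probability at least $1-\alpha/3$.

*Length.* Suppose the estimates are accurate. Call a design good if $I(J;Y_{1:m}\mid X_{1:m}=x_{1:m})\le I/\vartheta$. For a good design, round the true Bayes predictor to the grid, moving each prediction by at most $2K\bar m^{-4}$ in $L^1$. Since $d_H^2$ is bounded by both $\mathrm{KL}$ and the $L^1$ distance, the rounded predictor satisfies

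$$\mathbb E\,v(p,q(Y))\le2I/\vartheta+1=\vartheta A.$$

For a candidate problem, define the measure

$$\mu^\circ(y_\star,y)=\mathbb E\bigl[\mathbf 1\{Y_\star=y_\star\}\,\chi(p,q(y))\,P(y)\bigr],$$

always using this one predictor. It lies below that candidate's law of $(Y_\star,Y_{1:m})$. For the true problem it has mass at least $1-2\vartheta$, by Markov's inequality.

By (5) and $\sum_yQ(y)=1$, the measures $\mu^\circ$ of any two candidates differ by at most $2e^{-A}+2\vartheta\le4\vartheta$ in $L^1$. So every candidate law shares mass at least $1-6\vartheta$ with the true law. By (2), the interval for a good design has length at most $4\omega(6\vartheta)$.

A design is bad with probability at most $\vartheta$. With probability at least $1-\alpha/3$, at most a fraction $2\vartheta$ of the designs are bad. The final length is then at most $4\omega(6\vartheta)+2\vartheta\log K_\star+2\vartheta\le\theta$. ∎

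**Corollary 3 (No better test).** *Let $C\le I\le cm$ and $n\le cm$, and suppose $n\min\{n,\log(10T)\}\le c\,mI$. Take any $(n,T)$-procedure with coverage $0.9$ on all binary problems. On some problem with $I(J;D_m)\le I$, its interval is longer than $\frac12$ with probability at least $0.7$.*

*Proof.* Use the pair from Theorem 2 and replace the tasks one at a time. The two output laws are within total variation $0.1$. Under $\Pi_0$, the interval therefore contains the true values for both problems with probability at least $0.7$. These values differ by at least $\log2-\frac1{10}>\frac12$. ∎

## 7 Discussion

Black-box evidence of irreducibility exists at finite budgets, and its range is

$$m\cdot I(J;D_m)\ \approx\ n\min\{n,\log T\}.$$

Inside this range, short tasks can certify that $m$ deployment observations would buy almost nothing, so that the budget should go to another mechanism. Outside it, a target that is never learned can be indistinguishable from one that is almost fully learned at $m$. The two commitments that Young separates are thus linked quantitatively. The measure, summed over the sampled points, sets the budget up to which the definition can be tested at any query.

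Theorem 1 also bears on amortized predictors. If a Bayesian model matches the true task distribution to order $n$, it remains accurate in total variation out to the horizon. That horizon can be computed from the model's own prior.

Several limits remain. The number of tasks is exponential in $mI/n$, and Corollary 3 shows that this is unavoidable. The test is not computationally efficient, uses repeated labels, and is proved only for classification with an i.i.d. future sample. Its range matches the converse up to logarithmic factors, whereas the population threshold matches up to constants. We have not determined the optimal dependence on $K$ or on the accuracy.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* In model (C), take increasing finite partitions that generate the covariate $\sigma$-field. Let $p^{(t)}_J(y\mid x)$ be the $\rho$-average of $p_J(y\mid\cdot)$ over the cell of $x$ in partition $t$.

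With $p^{(t)}$ in place of $p$, the stated moment is the probability that $Y_\star=y_\star$ and $Y_i=y_i$ for all $i\le j$, given that each $X_i$ lies in the cell of $x_i$. It is therefore the same in both problems, even when cells repeat.

By martingale convergence and Fubini, for $\rho$-almost every $x$ we have $p_J^{(t)}(\cdot\mid x)\to p_J(\cdot\mid x)$ almost surely under both priors. Dominated convergence finishes this case.

In model (G), the conditional laws of $(Y_\star,Y_{1:n})$ agree for almost every design. For each value of $Y_\star$, divide the Fourier transform in $Y_{1:n}$ by that of the Gaussian noise, which has no zeros. ∎

*Lemma 2.* Under $P$, let $1+\xi_k=\sqrt{dR_k/dP_k}$, using the absolutely continuous part. Put $h_k=d_H^2(P_k,R_k)$. Given the past, $\xi_k$ has mean $-h_k/2$ and second moment at most $h_k$. Also

$$d_H^2(P,R)=2-2\,\mathbb E\prod_k(1+\xi_k).$$

Let $\psi(x)=x$ on $[0,1]$ and $\psi(x)=2-1/x$ for $x>1$. Then $0\le\psi(x)\le\min\{x,2\}$, $0\le x\psi'(x)\le1$, and $x^2|\psi''(x)|\le2$ for $x\ne1$. For all $\xi\ge-1$,

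$$\psi(x(1+\xi))\ge\psi(x)+x\psi'(x)\xi-8\xi^2.$$

For $\xi\ge-\frac12$ this is Taylor's theorem. Otherwise the right side is nonpositive. Iterating gives $\mathbb E\,\psi(\prod_k(1+\xi_k))\ge1-\frac{17}2\sum_k\mathbb Eh_k$, and $\psi(x)\le x$ completes the proof. ∎

## Appendix B: Proof of Theorem 3

*A provisional prior.* Let $B=n^{12}$ and $r^2=(\log n)/n$. Labels lie in $\{\pm1\}^B$. For $S\subseteq[B]$, let $P_S$ have independent coordinates, with mean $r$ on $S$ and mean zero elsewhere.

Adapting Špalek (2008), take the nodes $\{0,1,4,\dots,n^2\}\cup\{2,3\}$ and the weights

$$\psi(k)\propto\prod_{k'\ne k}(k-k')^{-1},\qquad\sum_k|\psi(k)|=1.$$

These divided-difference weights annihilate polynomials of degree at most $n$. For $1\le j\le n$,

$$\left|\frac{\psi(j^2)}{\psi(0)}\right|=\frac{2\,n!^2}{(n-j)!\,(n+j)!}\cdot\frac6{|(j^2-2)(j^2-3)|}\le\frac C{j^4}.$$

Hence $\sum_kk|\psi(k)|\le C$. Draw $k$ from $|\psi|$, draw $S$ uniformly among sets of size $k$, and set $Y_\star=\operatorname{sign}\psi(k)$. This prior has entropy $O(\log n)$.

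*Approximate flatness.* Let $\Delta=\mathbb E[Y_\star P_S^{\otimes n}]$. Relative to the uniform law, $P_S^{\otimes n}$ has density $\prod_{i\in S}(1+u_i)$. Under the uniform law, the $u_i$ are independent with mean zero and variance $(1+r^2)^n-1\le n$. Averaging over $|S|=k$ gives

$$\sum_j\binom kj\binom Bj^{-1}e_j(u),$$

where $e_j$ is the elementary symmetric polynomial. The weights $\psi$ annihilate the terms with $j\le n$. For $n<j\le k\le n^2$, orthogonality bounds the $L^1$ norm of the $j$-th term by

$$\binom kj\binom Bj^{-1/2}n^{j/2}\le\bigl(k\sqrt{nj/B}\bigr)^j\le n^{-5j/2}.$$

So $\|\Delta\|\le n^{-2n}$.

*Exact flatness.* We remove the error by mixing in a small correction, in the spirit of Alon et al. (2003). By polarization, the symmetrized point mass at $(z_1,\dots,z_n)$ equals

$$\frac1{n!}\sum_{\emptyset\ne A\subseteq[n]}(-1)^{n-|A|}|A|^n\,P_{z,A}^{\otimes n},$$

where $P_{z,A}$ is the empirical law of $(z_i)_{i\in A}$. Since $\Delta$ is symmetric, it equals a sum $\sum_\iota c_\iota P_\iota^{\otimes n}$ of at most $2^{(B+1)n}$ terms, with $\sum_\iota|c_\iota|\le(2e)^n\|\Delta\|\le n^{-n}$.

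Add each $P_\iota$ to the prior with weight $|c_\iota|$ and target $-\operatorname{sign}c_\iota$, and renormalize. Now $\mathbb E[Y_\star p_J^{\otimes n}]=0$, so $Y_\star$ is a fair sign independent of $D_n$. The entropy remains $O(\log n)$.

*Collapse.* With $200n$ labels, threshold each coordinate mean at $r/2$. Outside the correction, this recovers $S$, and hence $Y_\star$, except with probability at most $Be^{-25nr^2}=n^{-13}$. Fano's inequality gives $\mathrm{EU}(200n)\le1/n$. ∎

## Appendix C: Proof of Lemma 4

Put $\Lambda=\log\bar m$, $L=\bar mA/n_0$ and $r=n_0/L$. Then $A\le L\le n_0$, $r\ge1$ and $\bar mA=L^2r$. With sufficiently large absolute constants, set

$$A_1=C\Lambda A,\qquad j_0=\lceil40A_1\rceil,\qquad h=C\Lambda j_0.$$

All three are $\tilde O(A)$. We multiply a truncated likelihood ratio by a cutoff that suppresses it wherever the truncation is inaccurate.

*Two polynomial tools.*

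(a) For $0<\Delta\le1$ and $h'\ge1$, there is an even polynomial $\Phi:[-2,2]\to[0,1]$ of degree $O(h'/\Delta)$ that is at least $1-e^{-h'}$ for $|x|\le\Delta$ and at most $e^{-h'}$ for $|x|\ge2\Delta$.

Indeed, Jackson's theorem gives such a polynomial of degree $O(1/\Delta)$ with the bounds $\frac23$ and $\frac13$. Compose it with the majority probability of $O(h')$ coins, as in Diakonikolas et al. (2010).

(b) Let $\tau:[0,1]\to[0,1]$ be a polynomial of degree at most $\ell$, and let $b\ge2\ell$. Then $\tau(p)$ has an unbiased estimator from $b$ Bernoulli$(p)$ draws that is bounded by $\sqrt{b+1}\,e^{2\ell^2/b}$.

To see this, let $\mathcal B$ map a function on $\{0,\dots,b\}$ to its binomial mean in $L^2[0,1]$. Give the domain the uniform probability measure. Then $\mathcal B\mathcal B^*$ is the Bernstein–Durrmeyer operator. Its eigenvalue on the shifted Legendre polynomial of degree $j\le b$ is $\prod_{i\le j}\frac{b+1-i}{b+1+i}$ (Derriennic, 1981). This is at least $e^{-4\ell^2/b}$ for $j\le\ell$. So the estimator $\mathcal B^*(\mathcal B\mathcal B^*)^{-1}\tau$ has mean square at most $e^{4\ell^2/b}$ over its $b+1$ values.

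*Scales.* Index the $\bar m$ entries of $p$ and $q$ by $i$. Put $d_i=|\sqrt{p_i}-\sqrt{q_i}|$, so that $v=\sum_id_i^2$. For $t\in\{1,\frac14,\frac1{16},\dots\}$, put $\theta_t=5A/(t\bar m)$. Call $t$ active if $\theta_t\le\frac1{16}$. There are $O(\Lambda)$ active scales.

For each active $t$, we construct below functions $\tau_i(p_i)\in[0,1]$ with

$$\tau_i\le\bar m^{-2}\ \text{ if }d_i^2\le t/4,\qquad\tau_i\ge\tfrac12\ \text{ if }d_i^2\ge t.$$

Let $\kappa_t$ be their average over $i$. If $v\le A$, then $\kappa_t\le\theta_t$ for every active $t$.

Conversely, suppose $\kappa_t<8\theta_t$ for every active $t$. Then $\#\{i:d_i^2\ge t\}\le80A/t$ at every scale, the bound being trivial at inactive scales. Entries with $d_i^2<A/\bar m$ contribute at most $A$ to $v$. Summing the others over $O(\Lambda)$ scales gives $v\le A_1$.

*The cutoff.* For each active $t$ we choose an integer $s\ge1$ with $8s\theta_t\le1$, and put $\kappa_t'=1-(1-\kappa_t)^s$. Then

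$$\kappa_t\le\theta_t\ \Rightarrow\ \kappa'_t\le s\theta_t,\qquad\kappa_t\ge8\theta_t\ \Rightarrow\ \kappa'_t\ge4s\theta_t.$$

Take $\Phi_t$ from (a), with $\Delta=\sqrt{s\theta_t}$ and $h'=h$. Define $\chi=\prod_t\Phi_t(\sqrt{\kappa'_t})$. Then $\chi\ge1-e^{-A}$ if $v\le A$, and $\chi\le e^{-h}$ if $v>A_1$.

Since $\Phi_t$ is even, its factor is a polynomial of degree $D=\tilde O(A/\sqrt{s\theta_t})$ in $(1-\kappa_t)^s$. This polynomial is bounded by one on $[0,1]$, so its coefficients have absolute sum $e^{O(D)}$. We estimate its monomials by products of independent estimates of $1-\kappa_t$, using $Ds$ estimates in all. Each estimate picks a uniform entry $i$ and requests $b$ labels at its covariate.

*Coarse scales, $t\ge1/r$.* Take $b=\lceil C\Lambda/t\rceil$. Let $\tau_i$ be the probability that the empirical frequency $\hat p_i$ satisfies $|\sqrt{\hat p_i}-\sqrt{q_i}|>\frac34\sqrt t$. The Chernoff bound $\mathbb P(|\sqrt{\hat p_i}-\sqrt{p_i}|\ge x)\le2e^{-bx^2}$ gives the required properties.

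Take $s=\lceil tr/80\rceil$. Then $s\le2tr$ and

$$8s\theta_t\le\frac12+\frac{n_0^2}{2\bar m^2}\le1,\qquad s\theta_t\ge\frac{A^2}{16L^2}.$$

So $D=\tilde O(L)$, and the number of labels is $Dsb=\tilde O(Lr)=\tilde O(n_0)$. The individual estimates are indicators, so the estimator of this factor is bounded by $\exp\tilde O(L)$.

*Fine scales, $t<1/r$.* Take $s=1$. Take $\Phi$ from (a), with $\Delta=\sqrt t/2$ and $h'=2\Lambda$, and put

$$\tau_i=\bigl(1-\Phi(\sqrt{p_i}-\sqrt{q_i})\bigr)\bigl(1-\Phi(\sqrt{p_i}+\sqrt{q_i})\bigr).$$

This has the required properties. It is even in $\sqrt{p_i}$, so it is a polynomial in $p_i$ of degree at most $\ell=\lceil C\Lambda/\sqrt t\rceil$. Apply (b) to $1-\tau_i$ with $b=\lceil2\ell\sqrt r\rceil$.

Here $D=\tilde O(L\sqrt{tr})$, so the number of labels is $Db=\tilde O(n_0)$. The logarithm of the bound on the estimator is $O(D\log b+D\ell^2/b)=\tilde O(L)$.

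*The likelihood ratio.* Put $u_k=p_k(y_k)/q_k(y_k)-1$ and $S=\sum_{j\le j_0}e_j(u)$. To estimate $S$, choose a uniform subset of $[m]$ among those of size at most $j_0$, and request one label at each of its elements. Multiply the number of such subsets by the product of $\mathbf 1\{Y_k=y_k\}/q_k(y_k)-1$ over the chosen subset.

This estimator is unbiased, uses $\tilde O(A)$ labels, and is bounded by $\exp\tilde O(A)$. Let $W_{y,q}$ be its product with the cutoff estimators, all computed from independent requests. Then $\mathbb E_pW_{y,q}=\chi S$. The claimed bounds on its size and on the number of labels hold, and the law of the requests does not depend on $y$ or $q$.

*Proof of (5).* Let $|w|=2$. For numbers $p\ge0$ and $q>0$,

$$|q+w(p-q)|\le q+(p-q)\operatorname{Re}w+12\,\frac{(p-q)^2}{p+q}.$$

For $p\le2q$, use $|1+\zeta|\le1+\operatorname{Re}\zeta+|\zeta|^2/2$. For $p>2q$, use the triangle inequality. Summing over labels gives $\|q_k+w(p_k-q_k)\|\le\exp(24\,d_H^2(p_k,q_k))$. Summing out $y_m,\dots,y_1$ in turn,

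$$\sum_yQ(y)\,e^{-24v(p,q(y))}\Bigl|\prod_k(1+wu_k)\Bigr|\le1.$$

Let $\mathcal G=\{y:v(p,q(y))\le A_1\}$. Cauchy's formula on $|w|=2$ gives $\sum_{\mathcal G}Q|e_j(u)|\le2^{-j}e^{24A_1}$. Since $P=Q\sum_je_j(u)$,

$$\sum_{\mathcal G}\chi\,|QS-P|\le2^{-j_0}e^{24A_1}\le e^{-3A_1}.$$

Outside $\mathcal G$ we have $\chi\le e^{-h}$. Also $\sum_yQ|e_j(u)|\le2^j\binom mj$, again by summing out the labels in turn. Hence

$$\sum_{\mathcal G^c}\chi\,|QS-P|\le e^{-h}\bigl((2m+1)^{j_0}+1\bigr)\le e^{-3A_1}.$$

The two contributions total at most $e^{-A}$, which is (5). ∎
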